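# A Sharp Isoperimetric Inequality for Spectrogram Level Sets, with Hermite Functions as Extremizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gabor spectrogram, the Hermite function $h_k$ appears as a ring around a zero of order $k$. We prove that no signal forms such a ring with less energy. If the level set $\{|Vf|\ge\theta\}$ of any $f\in L^2(\mathbb R)$ surrounds $k\ge 1$ zeros, then, whatever its shape,
$$\theta^2\le \frac{k^ke^{-k}}{k!}\,\|f\|^2 .$$
Equality holds only for multiples of time-frequency shifts of $h_k$. Consequently, the holes of the level set have total area at most $\|f\|^4/(2\pi\theta^4)$, with the best possible constant. We also prove stability, with the optimal exponent and the optimal order of dependence on $k$. For complex white noise, we find the exponential rate of the probability that a high level set forms a ring around $k$ zeros, uniformly in $k$. We then give a test that uses only areas and diameters in the level sets. In a time-frequency box of side $2L$, it attains the exact asymptotic energy threshold for detecting a Hermite function of order at most $(\log L)^{2-\varepsilon}$ at an unknown location. It does the same for linear chirps in a corresponding range of lengths.

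**Keywords:** Gabor spectrogram, level sets, Hermite functions, isoperimetric inequality, Gaussian analytic function, signal detection

## 1. Introduction

The spectrogram describes how the energy of a signal is spread over the time-frequency plane. With a Gaussian window, it is the weighted squared modulus of an entire function. Flandrin [1] proposed using its zeros for signal analysis. Bardenet, Flamant and Chainais [2] identified the zeros produced by white noise with those of a Gaussian analytic function. More recently, Poinas and Bardenet [3] used Rouché's theorem to explain how a signal traps zeros, and Miramont et al. [4] applied persistent homology to zero patterns.

Ghosh, Lin and Sun [5] proposed working with the *level sets* of the spectrogram. They proved detection and estimation guarantees for a Hermite function $h_k$ in white noise, and gave an algorithm that looks for an annulus centred at the origin. Their thresholds are governed by the height of the ring formed by $h_k$,
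$$M_k=\max|Vh_k|=\Big(\frac{k^ke^{-k}}{k!}\Big)^{1/2}.$$

Their work suggests two converse questions. What does a ring in a level set say about an *arbitrary* signal? How often does noise alone produce one? We answer both, and in both cases the exact answer is given by $M_k$.

In Section 3 we show that a signal of unit energy cannot surround $k$ zeros at any level above $M_k$. Nothing is assumed about the shape of the level set or the positions of the zeros. The bound characterizes $h_k$, and a signal that nearly attains it is close to a multiple of a shift of $h_k$.

In Section 4 we turn to complex white noise. We show that its high level sets are locally those of a signal of controlled energy. This gives large deviation rates for connected shapes of all sizes. In particular, a ring around $k$ zeros at level $\theta$, passing through a given unit square, has probability $\exp(-(1+o(1))\theta^2/M_k^2)$ as $\theta\to\infty$.

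In Section 5 we use these results for detection. The guarantee in [5] requires signal strength of order $k^{1/4}\sqrt{\log L}$, for a centred mode in real noise. For complex noise, an unknown centre and $k\le(\log L)^{2-\varepsilon}$, we obtain the exact threshold $\sqrt{2\log L}$. The same test covers linear chirps in a corresponding range of lengths. Chirps were proposed as a future direction in [5].

**Relation to earlier work.** Lieb's inequality [6] and the Faber–Krahn inequality of Nicola and Tilli [7] are sharp uncertainty principles for the spectrogram whose extremizers are Gaussians. Gómez, Guerra, Ramos and Tilli [8] proved sharp stability for the latter. We borrow from [7] the method of combining a flux identity with the coarea formula and the isoperimetric inequality; see also Kulikov [9] and Frank [10]. The new step is to apply it both inwards and outwards from the ring, with the number of surrounded zeros linking the two differential inequalities. This is what produces the higher Hermite functions as extremizers. To our knowledge, the resulting inequality is new for every $k\ge1$. Our stability proof combines Hurwitz's Fourier method [11] with Cauchy's formula on a single level curve.

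For real Gaussian fields, paths and holes in high excursion sets were related to variational problems in [12, 13]. For the modulus of a complex field, the corresponding problem is not convex even when the curve is fixed. Ridge length was used as a detection statistic in [14], and [15] treats chirp detection from the full data.

Proofs are collected in Section 6. Throughout, $C$ and implied constants are absolute unless stated otherwise, and $|U|$ denotes the area of a planar set $U$.

## 2. The Gabor transform and white noise

### 2.1 The Gabor transform

Let $g(t)=2^{1/4}e^{-\pi t^2}$ and $V_gf(t,\omega)=\int f(s)g(s-t)e^{-2\pi is\omega}\,ds$. Identify $(t,\omega)$ with $z=t-i\omega$. Up to a unimodular factor, $V_gf$ equals
$$Vf(z)=e^{-\pi|z|^2/2}Bf(z),$$
where the Bargmann transform $Bf$ is entire. We use the following standard facts [16, 17].

The map $V:L^2(\mathbb R)\to L^2(\mathbb C)$ is an isometry, $|Vf|\le\|f\|$, and $Vf$ vanishes at infinity. Rotations of the plane correspond to unitary maps of $L^2(\mathbb R)$. The time-frequency shifts $\rho_a$, $a\in\mathbb C$, are unitary and satisfy $|V\rho_af(z)|=|Vf(z-a)|$.

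The projection $VV^*$ has a kernel $R$ with $|R(z,w)|=e^{-\pi|z-w|^2/2}$, and
$$Vf(z)=\int R(z,w)Vf(w)\,dw,\qquad |Vf(z)|^2\le C\int_{|w-z|<1}|Vf(w)|^2\,dw. \tag{1}$$
Both relations hold whenever $Bf$ is entire and $Vf$ grows at most polynomially.

The Hermite functions form an orthonormal basis, with $Bh_k=\sqrt{\pi^k/k!}\,z^k$. We write $h_{k,a}=\rho_ah_k$. For $k\ge1$,
$$|Vh_k(z)|^2=M_k^2\,e^{-\Phi_k(\pi|z|^2)},\qquad \Phi_k(s)=s-k-k\log(s/k)\ge0. \tag{2}$$
Thus $|Vh_k|$ is largest on the circle of area $k$. We set $M_0=1$. Since $M_{k+1}^2/M_k^2=(1+1/k)^k/e$, the sequence $M_k$ decreases and $kM_k^2$ increases. By Stirling's formula, $M_k^2\le(2\pi k)^{-1/2}$, and the ratio of the two sides tends to 1.

### 2.2 Complex white noise

White noise is the formal series $\xi=\sum_j\xi_jh_j$, where the $\xi_j$ are independent standard complex Gaussians, so $\mathbb E|\xi_j|^2=1$. Its law is invariant under the shifts $\rho_a$, and $B\xi$ is almost surely entire.

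For $x\in\mathbb Z^2$, let $Q_x=x+[0,1]^2$ and $m_x=\max_{Q_x}|V\xi|$. Gaussian concentration gives
$$\mathbb P(m_x>t)\le Ce^{-t^2/C}. \tag{3}$$
In particular, (1) applies to $\xi$ almost surely.

## 3. Spectrogram level sets of a general signal

The level set of $y$ at level $\theta>0$ is
$$\Lambda_y(\theta)=\{z:|Vy(z)|\ge\theta\}.$$
The *holes* of a closed set are the bounded components of its complement, and the set *surrounds* the points in its holes. Zeros of $Vy$ are counted with multiplicity. A *continuum* is a nonempty compact connected set.

### 3.1 The sharp inequality

The area of a hole, which is visible in the level set, bounds from below the number of zeros inside it.

**Proposition 1.** *Let $y$ be an $L^2$ signal, with or without added white noise. The area of each hole of $\Lambda_y(\theta)$ is at most the number of zeros of $Vy$ in that hole.*

Our main result is the following.

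**Theorem 1.** *Let $f\in L^2(\mathbb R)$, $\theta>0$ and $k\ge1$. Suppose that $\Lambda_f(\theta)$ surrounds at least $k$ zeros of $Vf$, and put $f^*=\theta M_k^{-1}h_k$. Then*
$$|\{|Vf|>t\}|\ge|\{|Vf^*|>t\}|\qquad\text{for every }t>0. \tag{4}$$
*Consequently, $\|Vf\|_p\ge\|Vf^*\|_p$ for every $p>0$, and*
$$\theta\le M_k\|f\|. \tag{5}$$
*Equality holds in (5) if and only if $f=c\,h_{k,a}$ for some $a,c\in\mathbb C$ with $|c|=\theta/M_k$.*

Together with Proposition 1, this gives a purely geometric statement.

**Corollary 1.** *Let $f\in L^2(\mathbb R)$. If the holes of $\Lambda_f(\theta)$ have total area $S>0$, then*
$$\theta\le M_{\lceil S\rceil}\|f\|\qquad\text{and}\qquad S\le\frac{\|f\|^4}{2\pi\theta^4}.$$
*The first bound is attained for every positive integer $S$. The constant $1/(2\pi)$ is best possible.*

### 3.2 Stability

**Theorem 2.** *Under the assumptions of Theorem 1, let $\delta=1-\theta^2/(M_k^2\|f\|^2)$. There are $a,c\in\mathbb C$ such that*
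$$\|f-c\,h_{k,a}\|^2\le Ck^2\delta\,\|f\|^2. \tag{6}$$
*For each $k\ge2$, the estimate fails if $\delta$ is replaced by a higher power of $\delta$, or if $Ck^2$ is replaced by a number smaller than $\frac23k(k-1)$.*

### 3.3 Long components

The counterpart of Theorem 1 for open ridges is elementary.

**Proposition 2.** *If $f\in L^2(\mathbb R)$ and $\Lambda_f(\theta)$ contains a continuum of diameter $d$, then $\|f\|^2\ge\theta^2d/\sqrt2$. Conversely, there is a signal $f$ with $\|f\|^2=\theta^2(d+8)/\sqrt2$ whose level set contains the segment $[0,d]$.*

## 4. Spectrogram level sets of white noise

### 4.1 The probability of a shape

White noise has infinite energy. The next result allows us to apply Section 3 to it nonetheless.

**Proposition 3.** *For every sufficiently large $\tau$, there are an almost surely bounded random set $Q\supset Q_0$ and a random signal $f_\tau\in L^2(\mathbb R)$ with the following properties.*

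1. *$Q$ contains every continuum in $\{|V\xi|>\tau\}$ that meets $Q_0$.*
2. *$|V\xi(z)-Vf_\tau(z)|\le C\tau\,(1+\operatorname{dist}(z,Q))$ for all $z$.*
3. *$\mathbb P(\|f_\tau\|^2\ge E)\le2\tau^9e^{-(1-2/\tau)E}$ for all $E>0$.*

For a nonempty family $\mathcal K$ of continua that meet $Q_0$, define
$$\operatorname{cap}(\mathcal K)=\inf\{\|f\|^2:\ \Lambda_f(1)\text{ contains a member of }\mathcal K\}.$$
Note that $\operatorname{cap}(\mathcal K)\ge1$. Let $\mathcal A_k(\theta)$ be the event that $\Lambda_\xi(\theta)$ contains a continuum that meets $Q_0$ and surrounds at least $k$ zeros of $V\xi$.

**Theorem 3.** *The following hold as $\theta\to\infty$, uniformly in $\mathcal K$ and in $k\ge1$.*

*(a) Whenever the event is measurable,*
$$-\log\mathbb P\big(\Lambda_\xi(\theta)\text{ contains a member of }\mathcal K\big)=\theta^2\operatorname{cap}(\mathcal K)\big(1+O(\theta^{-1/2})\big).$$

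*(b) We have*
$$-\log\mathbb P(\mathcal A_k(\theta))=\theta^2\,\frac{k!\,e^k}{k^k}\big(1+O(\theta^{-1/2})\big).$$

*(c) Conditionally on $\mathcal A_k(\theta)$, with probability tending to 1, there are $a,c\in\mathbb C$ with $|c|=\theta/M_k$ such that*
$$|V\xi(z)-c\,Vh_{k,a}(z)|\le Ck^{5/4}\theta^{3/4}\qquad\text{for }|z|\le\theta^{1/4}.$$

When $k=o(\theta^{1/5})$, the error in (c) is $o(\theta)$. In that range, noise conditioned to form a ring looks locally like a Hermite function.

For the family of continua of diameter at least $d$ that meet $Q_0$, Proposition 2 shows that the capacity in (a) lies between $d/\sqrt2$ and $(d+8)/\sqrt2$.

### 4.2 The highest rings in a large box

Let $\mathbb B_L=[-L,L]^2$. Let $\theta_k(L)$ be the supremum of the levels $\theta$ at which a continuum in $\Lambda_\xi(\theta)\cap\mathbb B_L$ surrounds at least $k$ zeros. In particular, $\theta_0(L)=\max_{\mathbb B_L}|V\xi|$.

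**Theorem 4.** *Fix $\varepsilon\in(0,1)$, and let $0\le k=k(L)\le(\log L)^{2-\varepsilon}$. As $L\to\infty$,*
$$\frac{\theta_k(L)}{M_k\sqrt{2\log L}}\longrightarrow1\quad\text{in probability}.$$

Thus the last holes disappear at asymptotically $e^{-1/2}$ times the maximum. The algorithm of [5] uses the level $0.2\,\theta_0(L)$, and $M_{100}<0.2<M_{99}$. At that level, with probability tending to 1, some component of the noise level set surrounds 99 zeros and none surrounds 100.

## 5. Signal detection via holes and ridges

### 5.1 The model

Fix $\varepsilon\in(0,1)$. Let $\mathcal D_L$ consist of the following waveforms of unit energy:

- the Hermite functions $h_k$ with $1\le k\le(\log L)^{2-\varepsilon}$;
- the linear chirps $D^{-1/2}\mathbf 1_{[0,D]}(t)\,e^{\pi ibt^2}$ with $D\ge\log\log L$ and $D\sqrt{1+b^2}\le(\log L)^{1-\varepsilon}$.

We test
$$H_0:\ y=\xi\qquad\text{against}\qquad H_1:\ y=\lambda\rho_ah+\xi,$$
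where $h\in\mathcal D_L$, $a\in\mathbb B_{L/2}$ and $\lambda\in\mathbb C$ are unknown.

### 5.2 The test

Let $S(\theta)$ be the largest area of a hole of $\Lambda_y(\theta)\cap\mathbb B_L$, and let $d(\theta)$ be the largest diameter of a component of this set. Define
$$T_L=\sup_{\theta\ge\log\log L}\ \theta^2\max\Big\{M_{\lceil S(\theta)\rceil}^{-2},\ \frac{d(\theta)}{\sqrt2}\Big\}.$$
An entry is read as zero when there is no hole, or no component. By Corollary 1 and Proposition 2, $T_L$ is a lower bound for the energy of any noiseless signal.

**Theorem 5.** *In the model of Section 5.1, the following hold as $L\to\infty$.*

*(a) The test that rejects when $T_L>(2+\varepsilon/2)\log L$ has Type I error tending to 0. Its Type II error tends to 0 uniformly over $h\in\mathcal D_L$, $a\in\mathbb B_{L/2}$ and $|\lambda|^2\ge(2+\varepsilon)\log L$.*

*(b) Suppose $|\lambda|^2\le(2-\varepsilon)\log L$. For every test, the Type I error plus the largest Type II error over $a\in\mathbb B_{L/2}$ is at least $1-o(1)$. This holds even if the test observes all of $y$ and knows $h$ and $\lambda$.*

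## 6. Proofs of main results

We use Rouché's theorem in the following form. If $U$ is bounded and open and $|Vy-Vy'|<|Vy|$ on $\partial U$, then $Vy$ and $Vy'$ have the same number of zeros in $U$.

### 6.1 Proof of Proposition 1

Let $F=By$, with zeros $z_j$, and put
$$\psi=\log\frac{\theta^2}{|Vy|^2}=\pi|z|^2-\log|F|^2+\log\theta^2,$$
with $\psi=+\infty$ at the zeros. Then $\Lambda_y(\theta)=\{\psi\le0\}$ and
$$\Delta\psi=4\pi-4\pi\sum_j\delta_{z_j}. \tag{7}$$
Away from the zeros, $\psi$ is real-analytic and nonconstant. Hence its critical set and each set $\{\psi=\ell\}$ have area zero. By Sard's theorem, almost every $\ell$ is a regular value.

Let $\Omega$ be a bounded union of holes, containing $n$ zeros. Then $\psi>0$ in $\Omega$ and $\psi=0$ on $\partial\Omega$. For $\ell>0$, set
$$H_\ell=\Omega\cap\{\psi>\ell\},\qquad \nu(\ell)=|H_\ell|.$$
The set $H_\ell$ contains the $n$ zeros, and its closure lies in $\Omega$. For regular $\ell$, its outer normal is $-\nabla\psi/|\nabla\psi|$. By (7) and the divergence theorem,
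$$\int_{\partial H_\ell}|\nabla\psi|=4\pi\,(n-\nu(\ell)). \tag{8}$$
Thus $\nu(\ell)\le n$. Letting $\ell\downarrow0$ gives $|\Omega|\le n$. ∎

### 6.2 Proof of Theorem 1 and Corollary 1

Take $y=f$ above, and let $\Omega$ be the union of all the holes. It is bounded because $\Lambda_f(\theta)$ is compact.

For $\ell>0$, let $s_-(\ell)<k<s_+(\ell)$ be the solutions of $\Phi_k(s)=\ell$. By (2), the assertion (4) is equivalent to
$$|\{\psi<\ell\}|\ge s_+(\ell)-s_-(\ell)\qquad\text{for all }\ell>0. \tag{9}$$
The right side increases with $k$, because $\Phi_k(k+x)=x-k\log(1+x/k)$ is nonincreasing in $k$. We may therefore assume that $\Omega$ contains exactly $k$ zeros. Write $\Phi=\Phi_k$.

Alongside the inner sets $H_\ell$, consider the outer sets
$$A_\ell=\Omega\cup\{\psi<\ell\},\qquad\mu(\ell)=|A_\ell|.$$
Each $A_\ell$ is bounded and open, contains $\overline\Omega$, and contains exactly the same $k$ zeros. For regular $\ell$, its boundary is $\{\psi=\ell\}\setminus\Omega$, with outer normal $\nabla\psi/|\nabla\psi|$. Hence
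$$\int_{\partial A_\ell}|\nabla\psi|=4\pi\,(\mu(\ell)-k). \tag{10}$$
By (8), (10) and monotonicity, $0<\nu(\ell)<k<\mu(\ell)$ for all $\ell>0$.

Since the critical set has area zero, the coarea formula shows that $\mu$ and $\nu$ are locally absolutely continuous. For almost every $\ell$,
$$\mu'(\ell)=\int_{\partial A_\ell}|\nabla\psi|^{-1},\qquad -\nu'(\ell)=\int_{\partial H_\ell}|\nabla\psi|^{-1}.$$
Now $\Phi'(s)=(s-k)/s$. By (10), Cauchy–Schwarz and the isoperimetric inequality,
$$\frac{d}{d\ell}\Phi(\mu)=\frac1{4\pi\mu}\int_{\partial A_\ell}|\nabla\psi|\int_{\partial A_\ell}|\nabla\psi|^{-1}\ge\frac{\operatorname{length}(\partial A_\ell)^2}{4\pi\mu}\ge1. \tag{11}$$
In the same way, (8) gives
$$\frac{d}{d\ell}\Phi(\nu)=\frac{(k-\nu)(-\nu')}{\nu}\ge\frac{\operatorname{length}(\partial H_\ell)^2}{4\pi\nu}\ge1.$$
Since $\Phi\ge0$, integration yields $\Phi(\mu(\ell))\ge\ell$ and $\Phi(\nu(\ell))\ge\ell$. That is,
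$$\mu(\ell)\ge s_+(\ell),\qquad\nu(\ell)\le s_-(\ell).$$
As $|\{\psi<\ell\}|=\mu(\ell)-\nu(\ell)$, this proves (9). The norm inequalities follow by integrating distribution functions.

We record a refinement for later use. We have $\|f\|^2\ge\theta^2\int_0^\infty e^{-\ell}(\mu-\nu)\,d\ell$ and $M_k^{-2}=\int_0^\infty e^{-\ell}(s_+-s_-)\,d\ell$. Therefore
$$\frac{\|f\|^2}{\theta^2}-\frac1{M_k^2}\ge\int_0^\infty e^{-\ell}\big(\mu(\ell)-s_+(\ell)\big)\,d\ell. \tag{12}$$

If $f=c\,h_{k,a}$ and $\theta=|c|M_k$, the level set is a circle of area $k$ around a zero of order $k$, and equality holds in (5). The converse is the case $\delta=0$ of Theorem 2, whose proof below does not use it.

For Corollary 1, Proposition 1 shows that at least $\lceil S\rceil$ zeros are surrounded. Apply (5) and $M_k^4\le1/(2\pi k)$. The functions $h_k$ at level $M_k$ give both sharpness statements. ∎

### 6.3 Proof of Theorem 2

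We may assume that $k^2\delta$ is smaller than a suitable absolute constant, since otherwise (6) holds with $c=0$. Because $M_{k+1}^2/M_k^2\le e^{-1/(6k)}$, inequality (5) then shows that exactly $k$ zeros are surrounded. Rescale so that $\theta=M_k$, which gives $1\le\|f\|^2\le1+2\delta$. We keep the notation of Section 6.2.

**Step 1: a level at which (11) is nearly an equality.** By (12), there is $\ell_1\in[2,3]$ with
$$\mu(\ell_1)-s_+(\ell_1)\le C\delta\sqrt k.$$
Also $s_+(3)\le k+C\sqrt k$, so $\Phi'\le C/\sqrt k$ on $[k,\mu(\ell_1)]$. It follows that $\Phi(\mu(\ell_1))-\ell_1\le C\delta$.

The function $\Phi(\mu(\ell))-\ell$ is nonnegative and nondecreasing. Hence there is a regular value $\ell\in[1,2]$ at which (11) holds and all its terms are at most $1+C\delta$. Fix this $\ell$, and write $\mu=\mu(\ell)$ and $P=\operatorname{length}(\partial A_\ell)$. Then $k<\mu\le k+C\sqrt k$ and
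$$4\pi\mu\le P^2\le\int_{\partial A_\ell}|\nabla\psi|\int_{\partial A_\ell}|\nabla\psi|^{-1}\le4\pi\mu\,(1+C\delta). \tag{13}$$

Let $\gamma=4\pi(\mu-k)/P=O(1)$ be the mean of $|\nabla\psi|$ on $\partial A_\ell$. Expanding the square and using (13),
$$\int_{\partial A_\ell}\frac{(|\nabla\psi|-\gamma)^2}{|\nabla\psi|}\le C\delta\gamma P.$$
Cauchy–Schwarz then gives
$$\int_{\partial A_\ell}\big||\nabla\psi|-\gamma\big|\le C\sqrt\delta\,P. \tag{14}$$

**Step 2: the longest boundary curve is nearly a circle.** The boundary of $A_\ell$ consists of finitely many smooth Jordan curves. Let their lengths be $P_1\ge P_2\ge\cdots$ and their enclosed areas be $S_1,S_2,\dots$. Then $\mu=\sum\pm S_i$, with a plus sign when $A_\ell$ lies on the inner side of the curve. Thus
$$4\pi\mu\le\sum_iP_i^2\le P_1P.$$
By (13), $P-P_1\le C\delta P$, and so $\sum_{i\ge2}S_i\le C\delta^2k$. The longest curve $\Gamma$ therefore carries a plus sign, and $\nabla\psi$ points outwards on it. Writing $P_1=2\pi r$ and $S=S_1$, we have $r\asymp\sqrt k$ and
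$$S=\mu+O(\delta^2k),\qquad\pi r^2=\mu+O(\delta k),\qquad\gamma=2(\pi r-k/r)+O(\delta r). \tag{15}$$

Parametrize $\Gamma$ counterclockwise at constant speed $r$, as $z(\varphi)=\sum_nc_ne^{in\varphi}$. After a time-frequency shift of $f$ and a shift of $\varphi$, we may assume that $c_0=0$ and $c_1\ge0$. Parseval's identity gives $\sum n^2|c_n|^2=r^2$ and $\sum n|c_n|^2=S/\pi$. Hence
$$\sum_{n\ne1}n^2|c_n|^2\le2\sum_n(n^2-n)|c_n|^2\le C\delta r^2.$$
It follows that
$$z(\varphi)=re^{i\varphi}+q(\varphi),\qquad\|q\|_\infty+\|q'\|_2\le C\sqrt\delta\,r. \tag{16}$$

**Step 3: on this curve, $F$ is nearly a monomial.** The outer unit normal is $\mathbf n=-iz'/r$. We have $\partial_z\psi=\pi\bar z-F'/F$, and $\partial_z\psi=\frac12|\nabla\psi|\,\bar{\mathbf n}$ on $\Gamma$. By (14)–(16), with errors measured in $L^1(d\varphi)$,
$$\frac{F'}F=\pi\bar z-\tfrac12|\nabla\psi|\,\bar{\mathbf n}=\frac kr\,e^{-i\varphi}+O(\sqrt\delta\,r)=\frac kz+O(\sqrt\delta\,r).$$
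Therefore
$$\int_\Gamma\Big|\frac{F'}F-\frac kz\Big|\,|dz|\le Ck\sqrt\delta<1.$$
So $G=\log(F/Bh_k)$ has a single-valued branch on $\Gamma$, with oscillation $O(k\sqrt\delta)$.

**Step 4: the $k$-th Hermite coefficient.** Let $d\sigma=dz/(2\pi iz)$ on $\Gamma$. By (16), $\sigma$ has total mass 1 and differs from $d\varphi/2\pi$ by $O(\sqrt\delta)$ in total variation. Put $G_0=\int G\,d\sigma$. We apply Cauchy's formula and expand the exponential around $G_0$. The linear term vanishes, so
$$\langle f,h_k\rangle=\int e^G\,d\sigma=e^{G_0}\big(1+O(k^2\delta)\big). \tag{17}$$

It remains to bound from below
$$\operatorname{Re}G_0=\int\operatorname{Re}G\,d(\operatorname{Re}\sigma)-\int\operatorname{Im}G\,d(\operatorname{Im}\sigma).$$
The measure $\operatorname{Im}\sigma$ has mass zero and total variation $O(\sqrt\delta)$. Hence the second integral is $O(k\delta)$.

For the first integral, (2) gives $2\operatorname{Re}G=\Phi(\pi|z|^2)-\ell$ on $\Gamma$. Since $d(\operatorname{Re}\sigma)=d\arg z/2\pi$, the area formula gives $\int\pi|z|^2\,d(\operatorname{Re}\sigma)=S$. On $\Gamma$ we have $\pi|z|^2-S=O(k\sqrt\delta)$, and $\Phi''=O(1/k)$ in this range. Expanding $\Phi$ around $S$ and using (15) and $\Phi(\mu)\ge\ell$,
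$$2\int\operatorname{Re}G\,d(\operatorname{Re}\sigma)=\Phi(\mu)-\ell+O(k\delta)\ge-Ck\delta.$$
Now (17) gives $|\langle f,h_k\rangle|^2\ge1-Ck^2\delta$. With $c=\langle f,h_k\rangle$,
$$\|f-ch_k\|^2=\|f\|^2-|c|^2\le Ck^2\delta.$$
This proves (6).

**Step 5: optimality.** Fix $k\ge2$; in this step, implied constants depend on $k$. Put $\zeta=z\sqrt{\pi/k}$. For small $\eta>0$, define $f$ by
$$Bf=Bh_k\cdot\big(1+\eta(\zeta^2-\zeta^{-2})+\eta^2(1-2/k)\zeta^4\big).$$
The signal with Bargmann transform $\zeta^mBh_k$ has energy $(k+m)!/(k!\,k^m)$. Hence
$$\|f\|^2=1+(2+4/k+\kappa)\eta^2+O(\eta^4),\qquad\kappa=\frac2{k^2}+\frac1{k(k-1)}\le\frac3{k(k-1)}.$$
Consider the curve $\zeta=e^{\beta+i\varphi}$, where $\beta=(2\eta/k)\cos2\varphi$. It surrounds $k$ zeros by Rouché's theorem. On this curve,
$$\begin{aligned}\log\frac{|Vf|^2}{M_k^2}&=-2k\beta^2+8\eta\beta\cos2\varphi+4\eta^2\sin^22\varphi+(2-4/k)\eta^2\cos4\varphi+O(\eta^3)\\&=(2+4/k)\eta^2+O(\eta^3).\end{aligned}$$
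Taking $\theta$ to be the minimum of $|Vf|$ on the curve gives $\delta=\kappa\eta^2+O(\eta^3)$.

Near $h_k$, the set $\{c\,h_{k,a}\}$ is a smooth manifold. Its tangent space at $h_k$ lies in the span of $h_{k-1},h_k,h_{k+1}$, and $f-h_k$ is orthogonal to that span. The squared distance from $f$ to the set is therefore $(2+4/k+\kappa+o(1))\eta^2$. Its ratio to $\delta\|f\|^2$ has a limit larger than $2/\kappa\ge\frac23k(k-1)$. ∎

### 6.4 Proof of Proposition 2

After a rotation, the continuum projects onto an interval of length $d$ on the time axis. Since $|V_gf(t,\omega)|\le(|f|*g)(t)$, Young's inequality gives
$$\theta^2d\le\big\||f|*g\big\|_2^2\le\|g\|_1^2\|f\|^2=\sqrt2\,\|f\|^2.$$

For the converse, take $f=2^{-1/4}\theta\,(\mathbf 1_{[0,d]}+2\cdot\mathbf 1_{[-1,0]\cup[d,d+1]})$. For $t\ge0$,
$$2\int_{-1}^0e^{-\pi(s-t)^2}ds\ge\int_{-\infty}^0e^{-\pi(s-t)^2}ds,$$
and similarly at the other end. Hence $V_gf(t,0)\ge\theta$ for $0\le t\le d$. ∎

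### 6.5 Proof of Proposition 3

For distinct $x,x'\in\mathbb Z^2$, draw an arrow $x\to x'$ if $m_{x'}>\tau\|x'-x\|_\infty$. Let $\mathcal C$ consist of $0$ and all sites that can be reached from $0$ along arrows. Put $Q=\bigcup_{x\in\mathcal C}Q_x$. Property 1 holds because the squares met by a continuum are connected by steps with $\|x'-x\|_\infty=1$.

Consider finite trees $\mathcal T$ rooted at $0$ with vertices in $\mathbb Z^2$. Give each the weight $W=\sum\|x'-x\|_\infty^2$, summed over its edges. There are at most $4^n$ rooted plane trees with $n$ edges. So, for a small absolute constant $p>0$,
$$\sum_{\mathcal T}p^{W}\le\sum_{n\ge0}\Big(4\sum_{x\ne0}p^{\|x\|_\infty^2}\Big)^n\le2. \tag{18}$$

Let $U$ be the union of the $3\times3$ squares concentric with the $Q_x$, $x\in\mathcal T$. Then $|U|\le9(W+1)$. Put $I(\mathcal T)=\int_U|V\xi|^2$. The operator $V^*\mathbf 1_UV$ has eigenvalues $\lambda_j\in[0,1]$ with sum $|U|$. For $\beta=1-1/\tau$, the inequality $1-\beta\lambda_j\ge(1-\beta)^{\lambda_j}$ gives
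$$\mathbb Ee^{\beta I(\mathcal T)}=\prod_j(1-\beta\lambda_j)^{-1}\le\tau^{9(W+1)}.$$

Call $\mathcal T$ *open* if all its edges, directed away from the root, are arrows. For an open tree, (1) gives $I(\mathcal T)\ge\tau^2W/C$. If also $I(\mathcal T)\ge E$, then
$$\beta I(\mathcal T)\ge(1-2/\tau)E+\tau W/C.$$
For large $\tau$ we have $\tau^9e^{-\tau/C}\le p$. Markov's inequality and (18) then give
$$\mathbb P\big(\text{some open tree has }I(\mathcal T)\ge E\big)\le2\tau^9e^{-(1-2/\tau)E}. \tag{19}$$
If $\mathcal C$ were infinite, there would be open trees with arbitrarily large $I(\mathcal T)$. So $\mathcal C$ is almost surely finite.

Define $f_\tau=V^*(\mathbf 1_QV\xi)$. Then $\|f_\tau\|^2\le\int_Q|V\xi|^2\le I(\mathcal T)$ for an open tree spanning $\mathcal C$. Property 3 follows from (19).

Finally, (1) gives
$$V\xi(z)-Vf_\tau(z)=\int_{\mathbb C\setminus Q}R(z,w)V\xi(w)\,dw.$$
No arrow leaves $\mathcal C$. Hence, for $w\notin Q$,
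$$|V\xi(w)|\le\tau\,(1+\operatorname{dist}(w,Q))\le\tau\,(1+\operatorname{dist}(z,Q)+|z-w|).$$
Integrating against $e^{-\pi|z-w|^2/2}$ proves property 2. ∎

### 6.6 Proof of Theorem 3

**Upper bounds.** Let $\tau$ be large and $\theta\ge\tau^2$. Suppose that a continuum $K\subset\Lambda_\xi(\theta)$ meets $Q_0$. By Proposition 3, $|V\xi-Vf_\tau|\le C\tau<\theta$ on $K$, so
$$K\subset\Lambda_{f_\tau}(\theta-C\tau).$$
By Rouché's theorem, $K$ surrounds the same number of zeros of $Vf_\tau$ as of $V\xi$. If this number is at least $k$, then Theorem 1 and Proposition 2 give
$$\|f_\tau\|^2\ge(\theta-C\tau)^2\max\Big\{M_k^{-2},\ \frac{\operatorname{diam}K}{\sqrt2}\Big\}. \tag{20}$$
This also holds for $k=0$, since $|Vf_\tau|\le\|f_\tau\|$. If $K\in\mathcal K$, then likewise $\|f_\tau\|^2\ge(\theta-C\tau)^2\operatorname{cap}(\mathcal K)$. Taking $\tau=\sqrt\theta$ and using property 3 gives the upper bounds on the probabilities in (a) and (b).

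**Lower bounds.** Suppose that $|Vf|\ge1$ on a continuum $K$. By (1), $K$ meets at most $C\|f\|^2$ unit squares. Choose $C_1$ with $\mathbb P(m_0\le C_1)\ge\frac12$.

The Gaussian correlation inequality [18] states that symmetric convex events are positively correlated under a centred Gaussian measure. It gives
$$\mathbb P\big(\max_K|V\xi|\le C_1\big)\ge2^{-C\|f\|^2}.$$
For a symmetric measurable set $\mathcal S$ and $h\in L^2$, the Cameron–Martin formula gives
$$\mathbb P(\xi-h\in\mathcal S)=e^{-\|h\|^2}\,\mathbb E\big[\mathbf 1_{\mathcal S}(\xi)\cosh(2\operatorname{Re}\langle\xi,h\rangle)\big]\ge e^{-\|h\|^2}\,\mathbb P(\xi\in\mathcal S).$$
Take $h=(\theta+C_1)f$. With probability at least $\exp(-((\theta+C_1)^2+C)\|f\|^2)$, we have $|V\xi-Vh|\le C_1$ on $K$, and hence $K\subset\Lambda_\xi(\theta)$. Optimizing over $f$ and $K\in\mathcal K$ proves (a).

For (b), let $K$ be a circle of area $k$ through $0$, with centre $a$, and let $f=M_k^{-1}h_{k,a}$. By Rouché's theorem, $K$ then surrounds $k$ zeros of $V\xi$.

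**Part (c).** Again take $\tau=\sqrt\theta$. By (b) and property 3, there is a constant $C'$ such that, conditionally on $\mathcal A_k(\theta)$,
$$\|f_\tau\|^2\le(1+C'\theta^{-1/2})\,\theta^2M_k^{-2}$$
with probability tending to 1. On this event, Theorem 2 applies to $f_\tau$ at level $\theta-C\tau$, with $\delta=O(\theta^{-1/2})$. It gives
$$\|f_\tau-c\,h_{k,a}\|\le Ck\,\theta^{3/4}/M_k\le Ck^{5/4}\theta^{3/4}.$$
Since $\|f_\tau\|=(1+O(\theta^{-1/2}))\,\theta/M_k$, we may take $|c|=\theta/M_k$ after increasing $C$. Now combine the bound $|Vf|\le\|f\|$ with property 2. ∎

### 6.7 Proof of Theorem 4

Put $\eta=\log\log L$ and $\tau=\sqrt\eta$. In the stated range of $k$, we have $\eta=o(M_k\sqrt{\log L})$.

**Upper bound.** Apply Proposition 3 at each of the $O(L^2)$ unit squares meeting $\mathbb B_L$. With probability tending to 1, all the resulting signals have energy at most $(2+o(1))\log L$. On this event, (20) shows that
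$$\theta^2\max\Big\{M_j^{-2},\ \frac{\operatorname{diam}K}{\sqrt2}\Big\}\le(2+o(1))\log L \tag{21}$$
simultaneously for all $\theta\ge\eta$, all $j\ge0$, and all continua $K\subset\Lambda_\xi(\theta)\cap\mathbb B_L$ surrounding at least $j$ zeros. This gives the upper bound.

**Lower bound.** Choose $n=L^{2-o(1)}$ points $a_i\in\mathbb B_{L/2}$ at mutual distance at least $\log^2L$, and put $e_i=h_{k,a_i}$. The energy of $Vh_k$ outside the disc of radius $\frac12\log^2L$ is at most $2^{k+1}e^{-(\pi/8)\log^4L}$. Hence, for large $L$,
$$|\langle e_i,e_j\rangle|\le L^{-10}\qquad(i\ne j). \tag{22}$$

Fix $\alpha\in(0,2)$. Let $X$ count the indices with $|\langle\xi,e_i\rangle|^2\ge\alpha\log L$, so that $\mathbb EX=nL^{-\alpha}\to\infty$. By (22), each pair of coefficients is within $O(L^{-10})$ in total variation of an independent pair. Thus $\operatorname{Var}X\le\mathbb EX+o(1)$, and $X/\mathbb EX\to1$ in probability.

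The residual $\xi-\langle\xi,e_i\rangle e_i$ is independent of $\langle\xi,e_i\rangle$. By (3), its transform is at most $\eta$ in modulus on the circle $\pi|z-a_i|^2=k$, except with probability $o(1)$. The expected number of indices counted by $X$ for which this fails is therefore $o(\mathbb EX)$.

With probability tending to 1, some index has both properties. Its circle lies in $\Lambda_\xi(M_k\sqrt{\alpha\log L}-\eta)$ and surrounds $k$ zeros, by Rouché's theorem. (For $k=0$ the circle is a point.) Since $\alpha<2$ is arbitrary, the theorem follows. ∎

### 6.8 Proof of Theorem 5

Again put $\eta=\log\log L$.

**Type I error.** A hole $H$ of $\Lambda_\xi(\theta)\cap\mathbb B_L$ lies inside the box and is also a hole of $\Lambda_\xi(\theta)$. By Proposition 1, it contains at least $\lceil|H|\rceil$ zeros. The outer boundary of the bounded domain $H$ is a continuum in $\Lambda_\xi(\theta)\cap\mathbb B_L$ that surrounds them. Hence (21) gives $T_L\le(2+o(1))\log L$ with probability tending to 1.

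**Hermite alternatives.** Put $\Theta=|\lambda|M_k$, so that $\eta/\Theta\to0$ uniformly. By (3), with probability tending to 1, $|V\xi|\le\eta$ on the disc $\pi|z-a|^2\le k$. The boundary circle then lies in $\Lambda_y(\theta)$ for $\theta=\Theta-\eta$.

Define $s<k$ by $\Phi_k(s)=-2\log(1-2\eta/\Theta)$. By (2), $|Vy|<\theta$ on the disc $\pi|z-a|^2<s$, so this disc lies in a hole. Since $\Phi_k(s)=k\Phi_1(s/k)$, we have $s/k\to1$ uniformly. As $jM_j^2$ increases with $j$,
$$T_L\ge\theta^2M_{\lceil s\rceil}^{-2}\ge\frac sk\,\theta^2M_k^{-2}=(1-o(1))|\lambda|^2.$$

**Chirp alternatives.** Let $h$ be the chirp with parameters $D$ and $b$. For $\sqrt D\le t\le D-\sqrt D$,
$$|V_gh(t,bt)|=\frac{2^{1/4}}{\sqrt D}\Big|\int_{-t}^{D-t}e^{-\pi(1-ib)s^2}ds\Big|=\frac{2^{1/4}}{\sqrt D}\Big((1+b^2)^{-1/4}+O(e^{-\pi D})\Big).$$
Put $d=D\sqrt{1+b^2}$. Then $|\lambda V\rho_ah|^2\ge(1-o(1))\sqrt2\,|\lambda|^2/d$ on a segment of length $(1-o(1))d$ in $\mathbb B_L$. By (3), with probability tending to 1, the noise on this segment is at most $\eta=o(|\lambda|/\sqrt d)$. The diameter term then gives $T_L\ge(1-o(1))|\lambda|^2$. This proves (a).

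**Part (b).** We use the standard truncated second moment argument [19]. There are $n=L^{2+o(1)}$ shifts $e_i=\rho_{a_i}h$, with $a_i\in\mathbb B_{L/2}$, that satisfy (22). For Hermite functions they were constructed above. For chirps, the shifts on a grid with time step $D$ and frequency step $1/D$ are exactly orthogonal.

The likelihood ratio of the $i$-th alternative is $Z_i=\exp(2\operatorname{Re}\langle y,\lambda e_i\rangle-|\lambda|^2)$. Let $Z_i'=Z_i\mathbf 1\{Z_i\le L^{2-\varepsilon/2}\}$. Under that alternative, $\log Z_i$ is normal with mean $|\lambda|^2$ and variance $2|\lambda|^2$. Therefore, under $H_0$,
$$\mathbb EZ_i'\to1,\qquad\mathbb E(Z_i')^2\le L^{2-\varepsilon/2}=o(n),\qquad\mathbb EZ_i'Z_j'\le e^{2|\lambda|^2L^{-10}}\quad(i\ne j).$$
So $n^{-1}\sum Z_i'\to1$ in $L^2$. Since $Z_i\ge Z_i'$ and $\mathbb EZ_i=1$, also $n^{-1}\sum Z_i\to1$ in $L^1$. Thus the total variation distance between the null and the uniform mixture of these alternatives tends to zero. ∎

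## 7. Conclusion and future work

The Hermite rings studied in [5] are extremal among all signals: they surround a given number of zeros with the least energy. This fact determines the exponential rate at which white noise forms high rings. It also yields an asymptotically optimal geometric test for the waveforms of Section 5.1.

Our results concern the Gaussian window and level sets observed without discretization, and the probabilistic statements are asymptotic and assume complex noise. We have not determined the optimal bound in Corollary 1 for non-integer areas, or the rate in Theorem 3(b) at a fixed level as $k\to\infty$. Another natural problem is to find the least energy needed to surround two prescribed numbers of zeros by separate holes, a time-frequency analogue of the double bubble problem.

## References

1. P. Flandrin, Time-frequency filtering based on spectrogram zeros, *IEEE Signal Process. Lett.* 22 (2015).
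2. R. Bardenet, J. Flamant and P. Chainais, On the zeros of the spectrogram of white noise, *Appl. Comput. Harmon. Anal.* 48 (2020).
3. A. Poinas and R. Bardenet, On two fundamental properties of the zeros of spectrograms of noisy signals, arXiv:2507.13829.
4. J. M. Miramont, K. A. Tan, S. S. Mukherjee, R. Bardenet and S. Ghosh, Filtering through a topological lens: homology for point processes on the time-frequency plane, arXiv:2504.07720.
5. S. Ghosh, M. Lin and D. Sun, Signal analysis via the stochastic geometry of spectrogram level sets, *IEEE Trans. Signal Process.* 70 (2022); arXiv:2105.02471.
6. E. H. Lieb, Integral bounds for radar ambiguity functions and Wigner distributions, *J. Math. Phys.* 31 (1990).
7. F. Nicola and P. Tilli, The Faber–Krahn inequality for the short-time Fourier transform, *Invent. Math.* 230 (2022).
8. J. Gómez, A. Guerra, J. P. G. Ramos and P. Tilli, Stability of the Faber–Krahn inequality for the short-time Fourier transform, *Invent. Math.* 236 (2024).
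9. A. Kulikov, Functionals with extrema at reproducing kernels, *Geom. Funct. Anal.* 32 (2022).
10. R. L. Frank, Sharp inequalities for coherent states and their optimizers, *Adv. Nonlinear Stud.* 23 (2023).
11. A. Hurwitz, Sur quelques applications géométriques des séries de Fourier, *Ann. Sci. École Norm. Sup.* 19 (1902).
12. R. J. Adler, E. Moldavskaya and G. Samorodnitsky, On the existence of paths between points in high level excursion sets of Gaussian random fields, *Ann. Probab.* 42 (2014).
13. R. J. Adler and G. Samorodnitsky, Climbing down Gaussian peaks, *Ann. Probab.* 45 (2017).
14. W. G. Anderson and R. Balasubramanian, Time-frequency detection of gravitational waves, *Phys. Rev. D* 60 (1999).
15. E. J. Candès, P. R. Charlton and H. Helgason, Detecting highly oscillatory signals by chirplet path pursuit, *Appl. Comput. Harmon. Anal.* 24 (2008).
16. K. Gröchenig, *Foundations of Time-Frequency Analysis*, Birkhäuser, 2001.
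17. K. Zhu, *Analysis on Fock Spaces*, Springer, 2012.
18. T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, *Far East J. Theor. Stat.* 48 (2014).
19. Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.
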